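# The Price of Looking Back: The Space Complexity of Interval Queries for Tame Statistics

Claude

*Autonomous unpublished manuscript*

An interval query, asked at time $t$, requests a statistic $F$ of the traffic between two earlier times $t_1,t_2$, with error $\varepsilon F(t_1,t)$. We determine how much more memory such queries need than sliding-window queries. We treat *tame* statistics, which are monotone and subadditive up to a constant factor.

(*i*) Interval space is sliding-window space plus the size of an offline encoding of the answers. (*ii*) For tame frequency sums $\sum_i g(f_i)$, the added term is an explicit expression in the second differences of $g$. It costs nothing when $g$ grows at least like $\sqrt x$, and this threshold is sharp. (*iii*) Suppose $s$ bits serve a whole family of such sums on sliding windows, and $s$ bits serve each single member on intervals. Then $\tilde O(s^{5/4})$ bits serve the whole family on intervals, and the exponent $5/4$ is optimal.

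Bounds hold up to constant factors in $\varepsilon$, and up to factors polylogarithmic in the window length, $1/\varepsilon$ and the family size. Parts (*ii*) and (*iii*) also allow a logarithmic factor in $\varepsilon$ and a factor 2 in the largest frequency $M$. They assume a window of $\Omega(M/\varepsilon^2)$ possibly idle slots. Memory is the state kept between packets, and the general algorithm is not time-efficient. We give fast algorithms for convex $g$ and for the moments $F_p$.

**Keywords:** interval queries; sliding windows; universal sketches; space lower bounds

## 1 INTRODUCTION

An operator investigating an incident learns only afterwards which period matters and which statistic would explain it. Ivkin, Ben Basat, Liu, Einziger, Friedman and Braverman [13] therefore proposed sketches in which both are chosen at query time. They showed that relative error on arbitrary intervals needs linear space, and adopted the error $\varepsilon F(t_1,t)$ instead. They gave algorithms for the $L_2$ norm and its heavy hitters, and proposed an extension to the functions supported by UnivMon [18].

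This leaves open what the two freedoms cost. Which functions admit interval queries, and in how much space? Is choosing both the function and the interval more expensive than choosing one? We answer these questions for tame functions, up to the slack stated in the abstract.

- **An additive law (Theorem 3.6).** For every tame statistic, interval space is the sum of sliding-window space and a static encoding length. The sliding-window algorithm is used as a black box.
- **A formula (Theorem 3.9).** For every tame frequency sum we determine the added term, with matching upper and lower bounds. We do not assume that $g$ is smooth or exactly monotone. A zero-one law follows (Corollary 3.10).
- **A square-root threshold (Theorem 3.11).** Intervals cost no more than windows if $g$ grows at least like $\sqrt x$. For $0<p<1$, the moment $F_p$ needs $\tilde\Theta(\varepsilon^{-2}+\varepsilon^{-1/p})$ bits, so the exponent $1/2$ cannot be lowered.
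- **The price of choosing both (Theorems 3.12 and 3.13).** Combining the two freedoms raises the space from $s$ to at most $\tilde O(s^{5/4})$. A family built from threshold counts attains this.

We also correct one claim of [13]: distinct counts with error $\varepsilon F_0(t_1,t)$ need linear space (Section 4).

**Paper Roadmap:** Section 2 defines the models and reviews earlier work. Section 3 gives the lower bounds and then the algorithms. Section 4 evaluates the bounds on standard measurement tasks, and Section 5 discusses limitations.

## 2 BACKGROUND

### 2.1 Streaming Computation Models

A stream is a sequence $u_1,\dots,u_t$ of $t\le n$ slots. Each slot holds an item of $[N]$, where $n\le N\le n^{O(1)}$, or is idle. Idle slots model time-based intervals. No item occurs more than $M\ge2$ times. We call $M$ the *cap*, and $M=n$ is no restriction. Both $n$ and $M$ are powers of two. An infinite stream with window $n$ is handled by starting, every $n$ slots, a copy that runs for $2n$ slots.

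A *statistic* $F$ assigns a nonnegative number to each string. It is zero on the empty string, and its nonzero values lie between $n^{-O(1)}$ and $n^{O(1)}$. We write $F(a,b)$ for its value on $u_{a+1},\dots,u_b$, and $f_i(a,b)$ for the frequency of $i$ there. For a finite family $\mathcal F$ and $0<\varepsilon\le1/2$ we define three quantities.

**Interval queries.** $\mathrm{IQ}(\mathcal F,\varepsilon,M)$ is the least number of bits that a randomized algorithm must keep between updates for the following task. Given $F\in\mathcal F$ and $t_1<t_2\le t$ at time $t$, it returns $F(t_1,t_2)\pm\varepsilon F(t_1,t)$ with probability at least $2/3$. The clock and a read-only random string are free.

**Sliding windows.** $\mathrm{SW}(\mathcal F,\varepsilon,M)$ is the same quantity when only $t_2=t$ may be asked. For frequency sums, an algorithm for one fixed window of $n$ slots answers these queries too: feed idle slots to a copy of its state.

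**Static encodings.** A *codebook* is a set of tables $\tau(F,a,b)$ such that every stream has a table satisfying
$$|\tau(F,a,b)-F(a,b)|\le\varepsilon F(0,t)\qquad\text{for all }F\in\mathcal F,\ a\le b\le t.$$
$\mathrm{ST}(\mathcal F,\varepsilon,M)$ is the binary logarithm of the smallest codebook size, rounded up.

Put $\lambda=\log_2(n|\mathcal F|/\varepsilon)$. The notation $\tilde O(x)$ means at most $\lambda^{O(1)}(x+1)$.

### 2.2 Tame Statistics

Fix a constant $C\ge1$ and put $c=1/(96C^2)$. Hidden constants may depend on $C$.

**Definition 2.1.** A statistic is *tame* if
$$F(a,b)\le C\big(F(\sigma,t')+F(t',t)\big)\quad\text{whenever }\sigma\le a\le b\le t\text{ and }\sigma\le t'\le t.$$
A function $g$ on the nonnegative integers is *tame* if $g(0)=0$, $g(1)=1$, and $0\le g(x)\le Cg(x')$ whenever $x\le2x'$. We identify $g$ with its frequency sum $G(a,b)=\sum_i g(f_i(a,b))$. A *tame family* is either one tame statistic or a finite set $\mathcal G$ of tame functions.

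Taking $t'=t$ gives $F(a,b)\le CF(\sigma,t)$. The sum of a tame function is a tame statistic, because $f_i(a,b)\le2\max(f_i(\sigma,t'),f_i(t',t))$. Examples include every fixed moment $F_p=\sum_i f_i^p$ with $p>0$, the distinct count $F_0$, and the subadditive statistics of [14], such as symmetric norms and maximum matching size.

For a power of two $y$ and an odd $k\ge1$, let
$$d_g(y,k)=g((k+1)y)-2g(ky)+g((k-1)y).$$

**Definition 2.2.** For powers of two $y<T\le M$ and real $R\ge1$, let $X_g(y,T,R)$ be the set of odd $k<T/y$ with $|d_g(y,k)|\ge R\varepsilon g(T)$. Define
$$K(g,\varepsilon,M)=\frac1\varepsilon+\max_{y,T,R}\ \frac Ty\,R\,\min\Big(R,\sqrt{|X_g(y,T,R)|}\Big).$$

Throughout, $B=T/y$. Since $|d_g(y,k)|\le2Cg(T)$ for $k<B$, only $R\le2C/\varepsilon$ matters. Our hard instances have at most $4TR^2$ slots, so they fit whenever
$$n\ge16C^2M/\varepsilon^2.\tag{1}$$

### 2.3 Earlier Frameworks

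Interval queries were studied for quantiles in [16], for $L_1$ heavy hitters in [2], and for $L_2$ in [13]. Persistent sketches [20] answer them with a different error term.

For sliding windows, exponential histograms [8] and smooth histograms [5] were followed by near-optimal bounds for moments [10, 22]. Zero-one laws and universal sketches are known for whole streams [4] and for windows [6]. They separate small space from large space. For decreasing functions on whole streams, [3] gives a quantitative characterization. None of these works determines the cost of the second endpoint.

We borrow several techniques:

- Start points are pruned as in smooth and almost-smooth histograms [5, 14].
- Our predictor is the halving algorithm [17] in median form [19]. Using a list of mistakes as a short description appears in [1].
- Telescoping over precisions is multilevel Monte Carlo [12]. Related streaming estimators appear in [21, 22].
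- The lower bounds reconstruct data from noisy subset sums, as in [9].

## 3 INTERVAL ALGORITHMS

### 3.1 Lower bounds

**Lemma 3.1.** *For a tame family, $\mathrm{ST}(\mathcal F,C\varepsilon,M)=\tilde O(\mathrm{IQ}(\mathcal F,\varepsilon,M))$.*

*Proof.* With probability at least $1/2$, the median of $O(\lambda)$ copies answers all queries within $\varepsilon F(t_1,t)\le C\varepsilon F(0,t)$. There are $2^{O(n\log N)}$ streams. Hence some list of $O(n\log N)$ random strings contains a successful string for every stream. An index into this list, the time $t$ and the memory state determine a valid table. □

Say that vectors $\xi_1,\xi_2,\ldots\in\{0,1\}^v$ *separate* a code $Z\subseteq\{0,1\}^v$ if, for all distinct $z,z'\in Z$, some $\xi_j$ has $|\langle z-z',\xi_j\rangle|>\sqrt v/12$. Estimates of all $\langle z,\xi_j\rangle$ within $\sqrt v/24$ then determine $z$.

**Lemma 3.2.** *For every $v\ge1$ there is a code $Z$ with $\log_2|Z|\ge v/6$ that $v$ independent uniform vectors separate with probability at least $1/2$.*

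*Proof.* By Hoeffding's inequality, a Hamming ball of radius $v/4$ has measure at most $e^{-v/8}$. Choose greedily $\lceil e^{v/8}\rceil$ words at mutual distance at least $v/4$. They form at most $2^{v-1}$ pairs.

For a pair at distance $h$, the variable $\langle z-z',\xi\rangle$ is a shifted binomial whose atoms have mass at most $\min(1/2,h^{-1/2})$. The range $[-\sqrt v/12,\sqrt v/12]$ contains either one integer or at most $\sqrt v/4\le\sqrt h/2$ integers. So one vector fails on this pair with probability at most $1/2$, and all $v$ fail with probability at most $2^{-v}$. Take a union bound. □

In the next construction, even rounds carry data and odd rounds carry tests. An interval that starts in an odd round and ends in an even round applies a test to the data.

**Lemma 3.3.** *Let $y<T$ be powers of two, $R\ge1$, and $n\ge4TR^2$. Let $\mathcal G$ be a finite set of tame functions and $X$ a nonempty set of odd $k<B$. Suppose each $k\in X$ has some $g\in\mathcal G$ with $|d_g(y,k)|\ge R\varepsilon g(T)$. Then*
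$$BR\min\big(R,\sqrt{|X|}\big)=\tilde O(\mathrm{IQ}(\mathcal G,c\varepsilon,2T)).$$

*Proof.* Put $v=\min(\lfloor R^2\rfloor,|X|)$, $r=\lfloor(R/\sqrt v)^{1/2}\rfloor\ge1$ and $m=r^2v$. Then $R\sqrt v/4\le m\le R\sqrt v$. The items are the triples $(\alpha,\beta,l)\in[r]\times[r]\times[v]$. Let $Z$ be the code of Lemma 3.2.

The stream has $2B$ rounds. Each round has $2r$ segments of $rvy$ slots, labelled by $[r]\times\{0,1\}$. In round $j$, item $(\alpha,\beta,l)$ sends $y$ packets, all in one segment:

- if $j$ is odd, in segment $(\alpha,\xi_j(l))$, where $\xi_j\in\{0,1\}^v$;
- if $j$ is even, in segment $(\beta,z_{j,\alpha,\beta}(l))$, where $z_{j,\alpha,\beta}\in Z$.

At most $rv$ items use a segment, and unused slots are idle. The stream has $4Tm\le n$ slots, and every item occurs $2T$ times.

Call an even round $j>B$ *good* if the vectors $\xi_{j-k}$, $k\in X$, separate $Z$. There are $B/2$ such even rounds. By Lemma 3.2 we can fix all $\xi_j$ so that at least $B/4$ of them are good.

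Fix a good $j$, a pair $(\alpha,\beta)$, and $k\in X$ with its function $g$. Let $(a,a']$ be segment $(\alpha,1)$ of round $j-k$, and let $(b',b]$ be segment $(\beta,1)$ of round $j$. Then
$$G(a,b)-G(a',b)-G(a,b')+G(a',b')=d_g(y,k)\,\langle z_{j,\alpha,\beta},\xi_{j-k}\rangle .$$
Indeed, an item missing from either segment contributes zero. An item present in both occurs $(k-1)y$ times in $(a',b']$ and contributes $d_g(y,k)$.

A table of accuracy $Cc\varepsilon$ gives each of the four terms within $Cc\varepsilon\,m\,g(2T)\le\varepsilon m g(T)/96$. It therefore gives the inner product within $m/(24R)\le\sqrt v/24$. So the table determines all $r^2$ codewords of every good round, and
$$\mathrm{ST}(\mathcal G,Cc\varepsilon,2T)\ge(B/4)\,r^2\,(v/6)=Bm/24.$$
Apply Lemma 3.1. □

**Lemma 3.4.** *Let $g$ be tame.*

*(a) If $n\ge1/\varepsilon$, then $1/\varepsilon=\tilde O(\mathrm{SW}(g,c\varepsilon,M))$.*

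*(b) Let $R\ge1$, $n\ge3kyR^2$ and $M\ge2ky$. If $|d_g(y,k)|\ge R\varepsilon g((k+1)y)/C$, then $kR^2=\tilde O(\mathrm{SW}(g,c\varepsilon,M))$.*

*Proof.* In both parts we decode an input from the memory state using at most $n$ queries. With $O(\log n)$ copies, all queries succeed with probability at least $1/2$. Some random string then works for half of the inputs, and these inputs must lead to distinct states.

(a) For $i\le1/\varepsilon$, let slot $i$ hold item $i$ or be idle. The suffix values are integers and are returned with error at most $c$. They determine the stream.

(b) Use $v=\lfloor R^2\rfloor$ items, and fix $\xi_1,\dots,\xi_v$ separating $Z$. Encode $z_1,\dots,z_k\in Z$ in $k$ rounds, each with two halves of $vy$ slots. In round $j$, item $l$ sends $y$ packets. They go in the second half if $z_j(l)=1$, and in the first half otherwise.

Given $j$ and $\xi\in\{0,\xi_1,\dots,\xi_v\}$, continue from the stored state by appending $(j-1+\xi(l))y$ copies of each item $l$. Query the suffix that starts in the middle of round $j$. Item $l$ has frequency $(k-1+z_j(l)+\xi(l))y$ there. The true values for $\xi$ and for $0$ differ by
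$$\|\xi\|_1\big(g(ky)-g((k-1)y)\big)+d_g(y,k)\langle z_j,\xi\rangle.$$
The first term is known. Each answer has error at most $c\varepsilon vCg((k+1)y)$. So we obtain $\langle z_j,\xi\rangle$ within $2cC^2v/R\le\sqrt v/48$. This recovers all the $z_j$, which carry at least $kv/6$ bits. □

### 3.2 Halving based algorithm

Every interval was once a suffix, so a sliding-window algorithm knew $F(t_1,t_2)$ at time $t_2$. The difficulty is to retain these answers online in no more space than an offline encoder needs. We predict each answer from the codebook and record only the mistakes.

First we show that a whole tame family has few scales.

**Lemma 3.5.** *For a tame family and a stream, there is a map $\Phi$ from intervals to $\{0,\dots,\kappa\}$, with $\kappa=O(\log^2n)$, that is nondecreasing under inclusion. If $I\subseteq J$ and $\Phi(I)=\Phi(J)$, then $F(J)\le2C^2F(I)$ for every member $F$.*

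*Proof.* For one statistic, let $\bar F(I)=\max_{I'\subseteq I}F(I')$, so that $F\le\bar F\le CF$. Let $\Phi$ be $\lceil\log_2\bar F\rceil$, shifted to be positive, with $\Phi=0$ when $\bar F=0$.

For frequency sums, let $N_j(I)$ count the items with frequency at least $2^j$ in $I$. Let $\Phi(I)$ be the sum of the bit lengths of the $N_j(I)$. If $I\subseteq J$ and $\Phi(I)=\Phi(J)$, then $N_j(J)\le2N_j(I)$ for all $j$.

Put $\bar g(x)=\max_{x'\le x}g(x')$ and $\Psi=\sum_{i:f_i>0}\bar g(2^{\lfloor\log_2f_i\rfloor})$. Then $\Psi$ is a nonnegative linear combination of the $N_j$, and $G/C\le\Psi\le CG$. Hence $G(J)\le C\Psi(J)\le2C\Psi(I)\le2C^2G(I)$. □

Run $O(\lambda)$ copies of a sliding-window algorithm. Let $\tilde F(a,b)$ be their median answer for start $a$ at time $b$. Fix an optimal codebook $\mathcal D$.

We keep a list of *start points*, initially $\{0\}$. Each start point $\sigma$ has a log of *corrections* $(F,a,b,\pm)$. The log defines a set of *survivors*, initially $\mathcal D$. Let $\mathrm{med}_\sigma(F,a,b)$ be the lower median of $\tau(F,a-\sigma,b-\sigma)$ over the current survivors $\tau$. A correction keeps only the survivors strictly above ($+$) or strictly below ($-$) this median. If none remain, the set is reset to $\mathcal D$.

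Only the log is stored. The survivors are recomputed by replaying it.

**Algorithm 1.** Interval queries from sliding windows

```
1: function Update(u_t)
2:     feed u_t to the sliding-window copies
3:     for each start point σ do
4:         while some F and a ∈ [σ,t] have
                 |med_σ(F,a,t) − F̃(a,t)| > 6C²ε·F̃(σ,t) do
5:             append (F, a, t, sign of F̃(a,t) − med_σ(F,a,t)) to the log of σ
6:     add the start point t with an empty log
7:     while consecutive start points σ < σ' < σ'' have
             F̃(σ,t) ≤ 6C²·F̃(σ'',t) for all F do
8:         delete σ' and its log
9: function Query(F, t1, t2)
10:    σ = the last start point with σ ≤ t1
11:    replay the corrections that σ made up to time t2
12:    return med_σ(F, t1, t2)
```

**Theorem 3.6.** *For every tame family and every cap $M$,*
$$\mathrm{IQ}(\mathcal F,O(\varepsilon),M)=\tilde O\big(\mathrm{SW}(\mathcal F,\varepsilon,M)+\mathrm{ST}(\mathcal F,\varepsilon,M)\big),$$
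$$\mathrm{SW}(\mathcal F,\varepsilon,M)+\mathrm{ST}(\mathcal F,\varepsilon,M)=\tilde O\big(\mathrm{IQ}(\mathcal F,\varepsilon/C,M)\big).$$

*Proof.* The second line follows from Lemma 3.1 and $\mathrm{SW}\le\mathrm{IQ}$.

For the first, note that the sliding-window copies see only the input stream. So with probability at least $2/3$, we have $\tilde F(a,b)=(1\pm\varepsilon)F(a,b)$ for all $F,a,b$. Condition on this event. Outside it, the algorithm aborts if it exceeds the space bound below.

*The logs are short.* Fix $\sigma$. Divide the times $b\in[\sigma,t]$ into at most $\kappa+1$ phases on which $\Phi(\sigma,b)$ is constant. Consider a phase ending at $q$, and let $\tau^*$ be a valid table for the stream $u_{\sigma+1},\dots,u_q$. For $b$ in the phase and $\sigma\le a\le b$,
$$|\tau^*(F,a-\sigma,b-\sigma)-\tilde F(a,b)|\le\varepsilon F(\sigma,q)+\varepsilon F(a,b)\le3C^2\varepsilon F(\sigma,b)\le6C^2\varepsilon\tilde F(\sigma,b).$$
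Whenever line 5 runs in this phase, $\tau^*$ is therefore strictly on the same side of the median as $\tilde F(a,b)$. So no correction of the phase removes it.

Each correction removes at least half of the survivors. Thus the phase has at most $\mathrm{ST}+1$ corrections up to its first reset, if there is one. After that reset $\tau^*$ survives, and at most $\mathrm{ST}$ further corrections occur. A log therefore takes $O(\kappa\lambda(\mathrm{ST}+1))$ bits.

*There are few logs.* If $\Phi(\sigma,t)=\Phi(\sigma'',t)$, the test in line 7 passes by Lemma 3.5. So at most $2\kappa+2$ start points remain after an update.

*The answers are accurate.* The loop in line 4 terminated at time $t_2$. Hence the output is within $6C^2\varepsilon\tilde F(\sigma,t_2)$ of $\tilde F(t_1,t_2)$, and so within $O(\varepsilon)F(\sigma,t_2)$ of the truth.

If $\sigma=t_1$, then $F(\sigma,t_2)\le CF(t_1,t)$. Otherwise let $\sigma''>t_1$ be the next start point. The two became consecutive through a deletion at some time $t'\ge\sigma''$, at which $F(\sigma,t')\le18C^2F(\sigma'',t')$. Both $(\sigma'',t']$ and $(t',t]$ lie in $(t_1,t]$. Therefore
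$$F(\sigma,t_2)\le C\big(F(\sigma,t')+F(t',t)\big)\le19C^4F(t_1,t).\tag{2}$$
□

### 3.3 Encoding frequency sums

We now match Lemma 3.3 from above. For a power of two $y$ and an odd $k$, define the *tent*
$$\Lambda_{y,k}(x)=\max(0,1-|x/y-k|).$$
For fixed $y$, at most one tent is nonzero at any point. A *tent sum* is a function $h=\sum_k c_k\Lambda_{y,k}$ with all $|c_k|\le1$. It is bounded by 1, is $(1/y)$-Lipschitz, and vanishes for $x\le0$.

The encoder samples items and stores their arrival times, using fewer items at finer precisions. It also stores directly the few quantities on which sampling has high variance.

**Lemma 3.7.** *Fix a stream and $m\ge1$ items, each occurring at most $T$ times. Let $\mathcal H$ be a set of tent sums at scale $y<T$, and let $R\ge1$, with $\log(R|\mathcal H|)=O(\lambda)$. All the averages*
$$\frac1m\sum_i h(f_i(a,b)),\qquad h\in\mathcal H,\ a\le b,$$
*can be recovered within $O(\lambda^4/R)$ from a description of either of the following lengths.*

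*(a) $\tilde O(BR^2)$ bits.*

*(b) $\tilde O(BR\sqrt{Ww})$ bits, under the following condition. There are tent sums $\phi_1,\phi_2,\dots$ that use disjoint sets of tents, at most $W$ tents in total. Each $h\in\mathcal H$ is a combination of at most $w$ of them, with coefficients in $[-1,1]$.*

*Proof.* Pad the stream to $n$ slots. For a power of two $\eta\le y$, let $P_i^\eta(t)=\eta\lfloor f_i(0,t)/\eta\rfloor$. For all $a,b\in\{0,\dots,n\}$, define
$$h_i^\eta(a,b)=h\big(P_i^\eta(b)-P_i^\eta(a)\big).$$
Put $e_i^y[h]=h_i^y$, and $e_i^\eta[h]=h_i^\eta-h_i^{2\eta}$ for $\eta<y$.

Let $\eta_0$ be the least power of two that is at least $\max(1,y/R)$. The sum of $e_i^\eta[h]$ over $\eta_0\le\eta\le y$ telescopes to $h_i^{\eta_0}$, which is within $2/R$ of $h(f_i(a,b))$. It therefore suffices to describe the average of $e_i=e_i^\eta$, for each such $\eta$, within $O(\lambda^3/R)$.

Put $\beta=\eta/y\ge1/R$. Since $P_i^\eta-P_i^{2\eta}\in\{0,\eta\}$, we have $|e_i[h](a,b)|\le\beta$ for every tent sum $h$. The at most $T/\eta=B/\beta$ jump times of $P_i^\eta$ determine $e_i[h]$ for all $h$.

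(a) Store the jump times of $\lceil\beta^2R^2\rceil$ independent uniform items. By Hoeffding's inequality and a union bound, some sample has error $O(\sqrt\lambda/R)$ on all queries. It takes $\tilde O(\beta BR^2)$ bits.

(b) For a rectangle $Q=(a,a']\times(b',b]$ and a table $e$, write
$$e(Q)=e(a,b)-e(a',b)-e(a,b')+e(a',b').$$
This is additive over partitions of $Q$. Our tables vanish when $a=n$ or $b=0$, so $e(a,b)=e((a,n]\times(0,b])$. That rectangle splits into $O(\lambda^2)$ dyadic rectangles. It suffices to achieve error $O(\lambda/R)$ on each dyadic rectangle.

We first bound the total variation. On a unit square, $h_i^\eta(Q)$ vanishes unless $P_i^\eta$ jumps at both coordinates. If these are its $\mu$-th and $\nu$-th jumps, the value is
$$h(x+\eta)-2h(x)+h(x-\eta),\qquad x=(\nu-\mu)\eta.$$
For one tent and fixed $\mu$, the absolute values sum to at most $4\beta$. Summing over $\mu$ gives at most $4B$ per tent.

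Define the mass of a pair $(j,Q)$ to be $\frac1m\sum_i|e_i[\phi_j](Q)|$. Each unit square lies in $O(\lambda^2)$ dyadic rectangles. So the total mass, over all $j$ and all dyadic $Q$, is $O(\lambda^2BW)$.

Call a pair *heavy* if its mass exceeds $\pi=\sqrt{W/w}/R$. There are $\tilde O(BR\sqrt{Ww})$ heavy pairs. For each one, store its name and the signed average of $e_i[\phi_j](Q)$ to within $1/(Rw)$. Also store the jump times of $q=\lceil\beta R\sqrt{Ww}\rceil$ independent uniform items. These take $\tilde O(qB/\beta)=\tilde O(BR\sqrt{Ww})$ bits.

Given $h=\sum_jc_j\phi_j$ and $Q$, the heavy terms are read off with total error at most $1/R$. The other terms form a tent sum $h'$. For a uniform item $i$, the variable $Y=e_i[h'](Q)$ satisfies
$$|Y|\le4\beta,\qquad \mathbb E|Y|\le w\pi,\qquad \mathbb EY^2\le4\beta w\pi.$$
By Bernstein's inequality and a union bound over $(h,Q)$, some sample estimates all these means within
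$$O\big(\sqrt{\lambda\beta w\pi/q}+\lambda\beta/q\big)=O(\lambda/R).\qquad□$$

Next we split $g$ into tent sums. Given powers of two $y<T\le M$, $R$ and $A$, a *group* of $g$ is a nonempty set of the form
$$\{k\text{ odd}:\ k<B,\ \ A/2<k\le A,\ \ R\varepsilon g(T)\le|d_g(y,k)|<2R\varepsilon g(T)\}.$$
Its *type* is $(T,y,R,A,w)$, where $w$ is its size rounded up to a power of two. There are $O(\lambda^5)$ possible types.

**Lemma 3.8.** *For a finite set $\mathcal G$ of tame functions,*
$$\mathrm{ST}(\mathcal G,O(\varepsilon\log M),M)=\tilde O\Big(1/\varepsilon+\max BR\min\big(R,\sqrt{Aw}\big)\Big),$$
*where the maximum is over the types that occur in $\mathcal G$. For a single function, $\sqrt{Aw}$ may be replaced by $\sqrt w$.*

*Proof.* For each power of two $T\le M$, let $m_T$ count the items with total frequency in $(T/2,T]$. Tameness gives $\sum_Tm_Tg(T)\le CG(0,t)$. So it suffices to encode one class, of size $m=m_T$, with error $O(\varepsilon\log M)\,mg(T)$. We store $m$.

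For integers $0\le x\le T$ we have the Faber–Schauder expansion
$$g(x)=\frac{g(T)}{T}\,x-\frac12\sum_{y<T}\ \sum_{\text{odd }k<T/y}d_g(y,k)\,\Lambda_{y,k}(x),$$
where $y$ ranges over powers of two. Indeed, the terms at scale $y$ form the difference between the linear interpolants of $g$ on the grids $y\mathbb Z$ and $2y\mathbb Z$.

For the linear term, store the time of every $\lceil\varepsilon mT\rceil$-th packet of the class. This takes at most $1/\varepsilon$ time stamps and causes error at most $\varepsilon mg(T)$.

Drop all terms with $|d_g(y,k)|<\varepsilon g(T)$. At each scale only one tent is nonzero at a point, so the error is at most $\varepsilon mg(T)\log_2M$.

The remaining terms of $g$ form $O(\lambda^3)$ groups. Each contributes $R\varepsilon g(T)h$ for some tent sum $h$. For each type, apply Lemma 3.7 to the set of all these $h$, with $R\lambda^7$ in place of $R$. The total error is $O(\varepsilon mg(T))$.

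Use the cheaper of parts (a) and (b). In (b), take the $\phi_j$ to be the single tents with $k\le A$, so that $W=A$. For a single function, a type contains only one $h$. Then take $\phi_1=h$, which has at most $w$ tents and is used alone. □

**Theorem 3.9.** *For every tame function $g$,*
$$\mathrm{IQ}(g,O(\varepsilon\log M),M)=\tilde O\big(\mathrm{SW}(g,\varepsilon,M)+K(g,\varepsilon,M)\big).$$
*If (1) holds, then also*
$$\mathrm{SW}(g,\varepsilon,M)+K(g,\varepsilon,M)=\tilde O\big(\mathrm{IQ}(g,c\varepsilon,2M)\big).$$

*Proof.* A group is contained in $X_g(y,T,R)$, so $w\le2|X_g(y,T,R)|$. Lemma 3.8 and Theorem 3.6 give the first line. Lemma 3.3 with $X=X_g(y,T,R)$, together with Lemma 3.4(a), gives the second. □

Call $g$ *tractable* in a model if $\mathrm{poly}(\log n/\varepsilon)$ bits suffice for all $n$ and $\varepsilon$, with $N=M=n$. Let $\Pi_g(\varepsilon,n)$ be the largest ratio $T/x$ over integers $1\le x\le T\le n$ with $g(x)\ge\varepsilon g(T)$.

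**Corollary 3.10.** *A tame $g$ is tractable on intervals if and only if it is tractable on sliding windows and $\Pi_g(\varepsilon,n)\le\mathrm{poly}(\log n/\varepsilon)$.*

*Proof.* For necessity, use one item and $\lfloor T/x\rfloor$ blocks of $x$ slots, each full or idle. Every suffix has value at most $Cg(T)$. So accuracy $\varepsilon/(3C)$ reveals any chosen block, which needs $\Omega(T/x)$ bits by Fact A.1.

For sufficiency, let $k\in X_g(y,T,R)$ and $x=(k+1)y$. Then $g(x)\ge|d_g(y,k)|/(2C)\ge\varepsilon g(T)/(2C)$, and hence
$$BR^2=(T/x)(k+1)R^2\le2\,\Pi_g(\varepsilon/(2C),n)\,kR^2.$$
Lemma 3.4(b), on streams of length $O(n/\varepsilon^2)$, bounds $kR^2$ by $\mathrm{poly}(\log n/\varepsilon)$. So $K$ has such a bound too. Apply Theorem 3.9 with $\varepsilon$ divided by $O(\log n)$. □

### 3.4 Extending to families of functions

**Theorem 3.11.** *Assume (1). Let $\mathcal G$ be a finite set of tame functions, each satisfying $g(x)/\sqrt x\le Cg(x')/\sqrt{x'}$ for $1\le x\le x'$. Then*
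$$\mathrm{IQ}(\mathcal G,O(\varepsilon\log M),M)=\tilde O\big(\mathrm{SW}(\mathcal G,c\varepsilon,2M)\big).$$

*Proof.* Let $k$ belong to a group of $g$ of type $(T,y,R,A,w)$. Put $x=(k+1)y$ and $R'=R\sqrt{T/x}$. The growth condition gives
$$|d_g(y,k)|\ge R\varepsilon g(T)\ge R'\varepsilon g(x)/C.$$
Also $3kyR'^2\le3TR^2\le n$. By Lemma 3.4(b),
$$BR^2\le2kR'^2=\tilde O(\mathrm{SW}(g,c\varepsilon,2M)).$$
Lemma 3.4(a) absorbs the term $1/\varepsilon$. Now apply Lemma 3.8 and Theorem 3.6. □

Without the growth condition, the two lower bounds combine to limit the price of choosing both the function and the interval.

**Theorem 3.12.** *Assume (1), and let $\mathcal G$ be a finite set of tame functions. Suppose that $\mathrm{SW}(\mathcal G,c\varepsilon,2M)\le s$, and that $\mathrm{IQ}(g,c\varepsilon,2M)\le s$ for each $g\in\mathcal G$. Then*
$$\mathrm{IQ}(\mathcal G,O(\varepsilon\log M),M)=\tilde O(s^{5/4}).$$

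*Proof.* Take a group of $g$ of type $(T,y,R,A,w)$. Lemma 3.3, applied to $g$ alone with this group as $X$, gives
$$BR\min(R,\sqrt w)=\tilde O(s).$$
The group contains some $k>A/2$, and $g(T)\ge g((k+1)y)/C$. So Lemma 3.4(b) gives $AR^2=\tilde O(s)$. Since $R,A,w\ge1$,
$$\min\big(R,\sqrt{Aw}\big)\le\min(R,\sqrt w)\min(R,\sqrt A)\le\min(R,\sqrt w)\,(AR^2)^{1/4}.$$
Also $1/\varepsilon=\tilde O(s)$ by Lemma 3.4(a). The bound of Lemma 3.8 is therefore $\tilde O(s\cdot s^{1/4})$. Apply Theorem 3.6. □

**Theorem 3.13.** *The exponent in Theorem 3.12 is optimal. For arbitrarily large $s$, its hypotheses hold for a family of nondecreasing functions with $C=3$ and $\lambda=O(\log s)$, and yet $\mathrm{IQ}(\mathcal G,O(\varepsilon\log M),M)=\tilde\Omega(s^{5/4})$.*

*Proof.* Let $R$ be a large power of two. Put $T_0=R^3$, $M=2T_0$, $n=R^6$ and $\varepsilon=1/(R\log^2R)$. Then (1) holds. For odd $k$ with $3\le k\le R^2$, let $g_k(0)=0$ and
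$$g_k(x)=1+\mathbf 1[x>k]+(x-1)/T_0\qquad(x\ge1).$$
These functions are nondecreasing and tame with $C=3$.

*All functions, on windows.* The sum of $g_k$ equals $(1-1/T_0)F_0+F_1/T_0$ plus the number of items with frequency above $k$. It is at least $\max(F_0,F_1/T_0)$. By Facts A.2 and A.4, accuracy $\varepsilon'$ for the whole family takes $\tilde O(R^2/\varepsilon'^2)$ bits, for any cap.

*One function, on intervals.* Each $g_k$ is a linear function plus two steps of height at most 1. At each scale $y$, a step affects only one second difference of odd index. So at most two of them are nonzero, and each has magnitude at most 2.

Since $g_k(T)\ge T/T_0$, a nonempty set $X_{g_k}(y,T,R')$ at accuracy $\varepsilon'$ requires $TR'\le2T_0/\varepsilon'$. Hence $K=O(T_0/\varepsilon')$ for any cap. Apply Theorem 3.9 with $\varepsilon'=\varepsilon/\log^2R$. The hypotheses of Theorem 3.12 then hold with $s=R^4\log^{O(1)}R$.

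*All functions, on intervals.* We have $d_{g_k}(1,k)=1$ and $g_k(T_0)\le3$. Apply Lemma 3.3 with $y=1$, $T=T_0$, accuracy parameter $1/(3R)$, and $X$ the set of all $R^2/2-1$ values of $k$. It gives
$$\mathrm{IQ}(\mathcal G,c/(3R),M)=\tilde\Omega(T_0R^2)=\tilde\Omega(R^5).$$
For large $R$, the accuracy $O(\varepsilon\log M)$ is below $c/(3R)$. □

### 3.5 A faster algorithm

Algorithm 1 enumerates a codebook. For the most common functions, a simpler log suffices.

**Theorem 3.14.** *Let $g$ be tame and convex, or let $g(x)=x^p$ for a fixed $0<p<1$. Interval queries of accuracy $O(\varepsilon)$ can be answered using $O(\lambda)$ copies of a sliding-window algorithm of accuracy $\varepsilon$. The extra space is $\tilde O(\varepsilon^{-2})$ in the first case and $\tilde O(\varepsilon^{-2}+\varepsilon^{-1/p})$ in the second. An update makes $\tilde O(1/\varepsilon)$ sliding-window queries, and a query takes $\tilde O(1/\varepsilon)$ time.*

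*Proof.* Keep the start points of Algorithm 1, and condition on the same event. By (2), error $O(\varepsilon)G(\sigma,t_2)$ suffices. Note that $G$ is monotone.

Fix $\sigma$. While $G(\sigma,t)=0$, all answers are zero. Afterwards, let $V$ be $\max_{b\le t}\tilde G(\sigma,b)$ rounded up to a power of two. There are $O(\log n)$ phases of constant $V$, and in each one $V/3\le G(\sigma,t)\le2V$. All estimates in a phase have error at most $\delta=2\varepsilon V$.

For each level $j=1,\dots,\lceil1/\varepsilon\rceil$, keep a pointer $a$ that starts the phase at $\sigma$. Whenever $\tilde G(a,t)>3(j+1)\delta$, find by binary search some $a'>a$ with
$$\tilde G(a'-1,t)>3j\delta\ge\tilde G(a',t).$$
Move the pointer to $a'$ and record $(a',t)$.

To answer a query, find the least $j$ whose pointer was at most $t_1$ at time $t_2$, and return $3j\delta$. Such a $j$ exists because the last pointer never moves. Pointer $j$ shows that $G(t_1,t_2)\le(3j+4)\delta$. If $j>1$, the latest move of pointer $j-1$ shows that $G(t_1,t_2)\ge(3j-4)\delta$. So the error is at most $4\delta$.

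It remains to count the records $(a_l,b_l)$ of level $j$ in one phase. They satisfy
$$G(a_l,b_l)\le(3j+1)\delta,\qquad G(a_l,b_{l+1})\ge(3j+2)\delta,\qquad G(a_l-1,b_l)\ge2j\delta.$$

If $g$ is convex, then
$$G(\sigma,b_{l+1})-G(\sigma,b_l)\ge G(a_l,b_{l+1})-G(a_l,b_l)\ge\delta.$$
Each level therefore has $O(1/\varepsilon)$ records.

Now let $g(x)=x^p$, and suppose $a_{l+q}\le b_l$. For $l\le i<l+q$, concavity gives
$$G(a_i,b_l)-G(a_{i+1},b_l)\ge G(a_i,b_{i+1})-G(a_{i+1},b_{i+1})\ge\delta.$$
Summing shows that $q\le3j+1$. So the intervals $(a_l-1,b_l]$ with $l\equiv1\pmod{3j+2}$ are disjoint.

By the reverse Minkowski inequality, $G^{1/p}$ is superadditive over disjoint intervals. Hence there are at most $(2j\varepsilon)^{-1/p}$ of these intervals. The total number of records is at most
$$\sum_j(3j+2)(2j\varepsilon)^{-1/p}=\tilde O(\varepsilon^{-2}+\varepsilon^{-1/p}).\qquad□$$

## 4 EVALUATION

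Our evaluation is analytic. Table 1 lists the consequences for standard tasks, with no cap on frequencies.

**Table 1.** Space in bits for interval queries.

| Task | Error | Space |
|---|---|---|
| $F_p$, fixed $0<p<1$ | $\varepsilon F_p(t_1,t)$ | $\tilde\Theta(\varepsilon^{-2}+\varepsilon^{-1/p})$ |
| $F_p$, fixed $1<p\le2$, no idle slots | $\varepsilon F_p(t_1,t)$ | $\tilde O(\varepsilon^{-2})$ |
| $L_2$, no idle slots | $\varepsilon L_2(t_1,t)$ | $\tilde O(\varepsilon^{-2})$ |
| Entropy | $\varepsilon F_1(t_1,t)/F_1(t_1,t_2)$ | $\tilde O(\varepsilon^{-2})$ |
| Distinct count, $\varepsilon<1/4$ | $\varepsilon F_0(t_1,t)$ | $\Omega(n)$ |
| Distinct count | $\varepsilon F_1(t_1,t)$ | $\tilde O(\varepsilon^{-2})$ |

### 4.1 Moment estimation

The upper bounds follow from Theorem 3.14 with Facts A.3 and A.5.

For the lower bound, let $0<p<1$, let $\varepsilon$ be small in terms of $p$, and let $n\ge4(\varepsilon^{-2}+\varepsilon^{-1/p})$. Here $|d_g(1,1)|=2-2^p$. Lemma 3.4(b), with $y=k=1$ and $R=\Theta(1/\varepsilon)$, gives $\tilde\Omega(\varepsilon^{-2})$. Lemma 3.3, with $y=R=1$, $X=\{1\}$ and $T=\Theta(\varepsilon^{-1/p})$, gives $\tilde\Omega(\varepsilon^{-1/p})$.

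Sliding windows need only $\tilde O(\varepsilon^{-2})$ bits. So Theorem 3.11 fails if $\sqrt x$ is replaced by any smaller power.

### 4.2 $L_2$ norm estimation

The bound in [13] is $\tilde O(\varepsilon^{-4})$. For a static encoding, sample $O(\varepsilon^{-2}\log n)$ ordered pairs of slots holding the same item, allowing a slot to pair with itself.

The fraction of all such pairs that lie inside $(a,b]$ is $\pi=F_2(a,b)/F_2(0,t)$. By Bernstein's inequality, some sample gives $|\hat\pi-\pi|\le\varepsilon\sqrt\pi+\varepsilon^2$ for all intervals. Hence $|\sqrt{\hat\pi}-\sqrt\pi|\le2\varepsilon$. Storing $F_2(0,t)$ as well gives $\mathrm{ST}=\tilde O(\varepsilon^{-2})$. Apply Theorem 3.6 and Fact A.3.

### 4.3 Entropy estimation

The function $g(x)=x\log_2(2x)$ is tame and convex. The entropy $H$ satisfies $F_1H=F_1\log_2(2F_1)-G$.

Estimate $G$ by Theorem 3.14 and Fact A.5, and $F_1$ by Fact A.2, both with accuracy $\varepsilon'$. This gives $F_1H$ within $O(\varepsilon'\lambda)F_1(t_1,t)$. Divide by the estimate of $F_1$ and clip to $[0,\log_2n]$. The error is $O(\varepsilon'\lambda)F_1(t_1,t)/F_1(t_1,t_2)$, so we take $\varepsilon'=\Theta(\varepsilon/\lambda)$.

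### 4.4 Distinct counts

Encode each of $n/2$ bits by the pair $1,1$ or the pair $1,2$, much as in [13, Theorem 3.1]. Every suffix has $F_0\le2$. For $\varepsilon<1/4$, an interval query therefore reveals any chosen bit, and Fact A.1 gives $\Omega(n)$.

So the extension in [13, Section 3.5] cannot cover distinct counts as announced. An item can be heavy for $g$ on the interval and still be negligible next to $L_2(t_1,t)$, a case that Lemma 3.10 of that paper misses.

A guarantee does hold relative to the traffic volume. The function with $g(x)=2x-1$ for $x\ge1$ is tame and convex, and its sum is $2F_1-F_0$. Theorem 3.14 with Facts A.2 and A.4 gives the last row of Table 1.

## 5 DISCUSSION

For tame statistics, the cost of the second endpoint is a static encoding problem, and for frequency sums that problem is governed by $K$. Sliding-window space enters as a black box, so any improvement there carries over to intervals.

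Three limitations remain. Algorithm 1 takes exponential time, and we do not charge for its temporary workspace. Our bounds for families depend polylogarithmically on the family size. The matching bounds for frequency sums lose a factor $O(\log M)$ in accuracy and assume (1). The most useful next step would be a polynomial-time algorithm that attains $K$ for every tame $g$.

## REFERENCES

[1] S. Aaronson. Limitations of Quantum Advice and One-Way Communication. *Theory of Computing*, 2005.

[2] R. Ben Basat, R. Friedman, and R. Shahout. Heavy Hitters over Interval Queries. arXiv:1804.10740.

[3] V. Braverman and S. R. Chestnut. Universal Sketches for the Frequency Negative Moments and Other Decreasing Streaming Sums. arXiv:1408.5096.

[4] V. Braverman, S. R. Chestnut, D. P. Woodruff, and L. F. Yang. Streaming Space Complexity of Nearly All Functions of One Variable on Frequency Vectors. In *PODS*, 2016.

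[5] V. Braverman and R. Ostrovsky. Smooth Histograms for Sliding Windows. In *FOCS*, 2007.

[6] V. Braverman, R. Ostrovsky, and A. Roytman. Zero-One Laws for Sliding Windows and Universal Sketches. In *APPROX/RANDOM*, 2015.

[7] E. Cohen. HyperLogLog Hyperextended: Sketches for Concave Sublinear Frequency Statistics. In *KDD*, 2017.

[8] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining Stream Statistics over Sliding Windows. *SIAM J. Comput.*, 2002.

[9] I. Dinur and K. Nissim. Revealing Information while Preserving Privacy. In *PODS*, 2003.

[10] S. Feng, W. Swartworth, and D. P. Woodruff. Tight Bounds for Heavy-Hitters and Moment Estimation in the Sliding Window Model. arXiv:2504.21175.

[11] P. B. Gibbons and S. Tirthapura. Distributed Streams Algorithms for Sliding Windows. In *SPAA*, 2002.

[12] M. B. Giles. Multilevel Monte Carlo Path Simulation. *Operations Research*, 2008.

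[13] N. Ivkin, R. Ben Basat, Z. Liu, G. Einziger, R. Friedman, and V. Braverman. I Know What You Did Last Summer: Network Monitoring using Interval Queries. *Proc. ACM Meas. Anal. Comput. Syst.* 3(3), Article 61, 2019.

[14] R. Krauthgamer and D. Reitblat. Almost-Smooth Histograms and Sliding-Window Graph Algorithms. arXiv:1904.07957.

[15] I. Kremer, N. Nisan, and D. Ron. On Randomized One-Round Communication Complexity. *Computational Complexity*, 1999.

[16] X. Lin, H. Lu, J. Xu, and J. X. Yu. Continuously Maintaining Quantile Summaries of the Most Recent N Elements over a Data Stream. In *ICDE*, 2004.

[17] N. Littlestone. Learning Quickly When Irrelevant Attributes Abound. *Machine Learning*, 1988.

[18] Z. Liu, A. Manousis, G. Vorsanger, V. Sekar, and V. Braverman. One Sketch to Rule Them All: Rethinking Network Flow Monitoring with UnivMon. In *SIGCOMM*, 2016.

[19] A. Roth and T. Roughgarden. Interactive Privacy via the Median Mechanism. In *STOC*, 2010.

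[20] Z. Wei, G. Luo, K. Yi, X. Du, and J.-R. Wen. Persistent Data Sketching. In *SIGMOD*, 2015.

[21] D. P. Woodruff, S. Xie, and S. Zhou. Tight Bounds for Distributed Norm Estimation. arXiv:2612.02270.

[22] D. P. Woodruff and S. Zhou. Tight Bounds for Adversarially Robust Streams and Sliding Windows via Difference Estimators. In *FOCS*, 2021.

## A EXTERNAL RESULTS USED IN THE PAPER

**Fact A.1 ([15]).** *A one-way protocol that lets Bob recover any chosen one of Alice's $m$ bits with probability $2/3$ sends $\Omega(m)$ bits, even with shared randomness.*

**Fact A.2 ([8]).** *The number of packets in a suffix chosen at query time can be estimated within a factor $1\pm\varepsilon$ using $O(\varepsilon^{-1}\log^2n)$ bits.*

**Fact A.3 ([10], Theorem 1.1 and Section 1.1; see also [22]).** *Fix $1<p\le2$. On streams without idle slots, $F_p$ of a suffix chosen at query time can be estimated within a factor $1\pm\varepsilon$, with probability $2/3$, using $\tilde O(\varepsilon^{-2})$ bits.*

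The last two facts adapt known constructions, so we include the arguments.

**Fact A.4 (after [11]).** *Given a suffix and $k\le A$ at query time, the number of items with at least $k$ occurrences in the suffix can be estimated within $\varepsilon F_0$, with probability $0.9$, using $\tilde O(A/\varepsilon^2)$ bits.*

*Proof.* At level $j=0,\dots,O(\lambda)$, sample each item with probability $2^{-j}$. Keep the $q=O(\lambda/\varepsilon^2)$ sampled items seen most recently. For each, keep its last $A$ arrival times since it entered the list.

Use the least level at which the suffix contains fewer than $q$ sampled items. None of them was evicted after occurring in the suffix, so their frequencies there are known up to $A$. By Chernoff bounds, with high probability either $j=0$ and the count is exact, or $2^j=O(F_0/q)$. In the latter case, the count scaled by $2^j$ has error $O(F_0\sqrt{\lambda/q})\le\varepsilon F_0$. □

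**Fact A.5 (after [7]).** *For $g(x)=x^p$ with $0<p<1$, and for $g(x)=x\log_2(2x)$, we have $\mathrm{SW}(g,\varepsilon,n)=\tilde O(\varepsilon^{-2})$.*

*Proof.* Suppose $h(x)=\int_0^\infty(1-e^{-\theta x})\,\nu(d\theta)$ for a measure $\nu$, and $h(1)\ge1$. Give each item an independent Poisson process of tokens $\theta$ with intensity $\rho\nu$, where $\rho=\Theta(\varepsilon^{-2})$. Each packet emits each token of its item independently with probability $1-e^{-\theta}$.

The number of distinct tokens in a suffix is Poisson with mean $\rho\sum_ih(f_i)$. It is within a factor $1\pm\varepsilon$ of this mean with probability $0.9$. Hash the tokens to $O(\lambda)$-bit names and count them by Fact A.4 with $A=1$.

The function $x^p$ has this form, with $\nu$ proportional to $\theta^{-1-p}d\theta$. So does $h(x)=x\ln(1+a/x)=\int_0^a\frac{x}{x+u}\,du$, because $\frac{x}{x+u}=\int_0^\infty(1-e^{-\theta x})\,ue^{-u\theta}d\theta$.

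For $a=n/\varepsilon$ and $x\le n$, we have $h(x)=x\ln a-x\ln x\pm\varepsilon x$. Together with Fact A.2, this gives $\sum_if_i\log_2(2f_i)$ within $O(\varepsilon\lambda)F_1$. That sum is at least $F_1$, so it remains only to rescale $\varepsilon$. □
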